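# Superlinear Convergence of Alternating Extra-gradient with Dithered Vector Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Extra-gradient methods stabilize adversarial training, but near an equilibrium they converge only linearly. He, Zhao, Xi and Ho combined alternating extra-gradient with the vector epsilon algorithm (VEA) and stated the rate $(1-\eta^2\sigma_{\min}^2)^t$ for bilinear games. We add a tiny Gaussian perturbation to the input of VEA and prove that the exponent $t$ can be replaced by $\Omega(t^{1+1/n})$, where $n$ is the codimension of the set of equilibria. The result covers nonlinear analytic games. It needs no restarts, no gradients beyond those of the base optimizer, and no nondegeneracy assumption on the iterates. We also prove that no method reading the same trajectory can improve the power $1+1/n$. With a fixed window, the same procedure attains any prescribed order of accuracy.

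## 1 Introduction

Training a generative adversarial network (GAN) means looking for an equilibrium of a two-player game. Plain gradient steps tend to rotate around the equilibrium. The extra-gradient method damps this rotation [2], and the model that is finally reported is often an average of past iterates [3]. We call any rule that turns a recorded trajectory into an estimate of its limit a *read-out*.

He et al. [1] brought a nonlinear extrapolation rule, Wynn's VEA [4], into this setting. Their main rate [1, Thm 4.4] says that on a bilinear game the squared distance to the solution set contracts by the factor $1-\eta^2\sigma_{\min}^2$ per iteration. For the game $\theta\cdot\phi$ they also state that the extrapolated sequence converges quadratically [1, Thm 4.2].

Less is known beyond bilinear games. The classical proofs that VEA is quadratically accurate on nonlinear iterations [5, 6] contain a constant that is not shown to be bounded [7, 8]. Later proofs for related methods impose conditions on the whole sequence of iterates [8, 9, 10]. Without restarts, the vector results known to us give linear rates for a fixed window [8, 11].

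We propose *dithered VEA*, which runs Wynn's recursion unchanged on slightly perturbed copies of the iterates. Our contributions are:

- An error bound for dithered VEA that holds for arbitrary sequences, with an explicit constant that does not depend on the dimension.
- Accuracy of order $p$ from one window, for every $p$, including at non-isolated equilibria.
- The superlinear rate $\exp(-\Omega(t^{1+1/n}))$ along a single trajectory. This is our main result, Theorem 4.3.
- A lower bound $\exp(-O(t^{1+1/n}))$ for every read-out, deterministic or randomized.

**Outline:** Sec 2 recalls extra-gradient and VEA, and Sec 3 describes the method. Sec 4 states the convergence results. The proofs are in Sec A.1 and A.2, and related work is discussed in Sec A.3.

## 2 Background

### 2.1 Extra-gradient method

Consider $\min_\theta\max_\phi\mathcal L(\theta,\phi)$ and write $x=(\theta,\phi)\in\mathbb R^d$, so that $d\ge2$. An equilibrium is a zero of $\nabla\mathcal L$. Alternating extra-gradient, the base scheme of [1], is

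$$
\begin{aligned}
\theta_{t+\frac12}&=\theta_t-\eta\nabla_\theta\mathcal L(\theta_t,\phi_t), &
\phi_{t+\frac12}&=\phi_t+\eta\nabla_\phi\mathcal L(\theta_t,\phi_t),\\
\theta_{t+1}&=\theta_t-\eta\nabla_\theta\mathcal L(\theta_{t+\frac12},\phi_{t+\frac12}), &
\phi_{t+1}&=\phi_t+\eta\nabla_\phi\mathcal L(\theta_{t+1},\phi_{t+\frac12}).
\end{aligned}\tag{1}
$$

We write this as $x_{t+1}=G(x_t)$. Every equilibrium is a fixed point of $G$. Our upper bounds apply to other update maps as well.

### 2.2 Nonlinear extrapolation

For a nonzero vector $v$, put $v^{-1}=v/\|v\|^2$. Given $x_0,\dots,x_{2k}$, VEA computes

$$
\epsilon_{-1}^{(a)}=0,\qquad \epsilon_0^{(a)}=x_a,\qquad
\epsilon_{h+1}^{(a)}=\epsilon_{h-1}^{(a+1)}+\big(\epsilon_h^{(a+1)}-\epsilon_h^{(a)}\big)^{-1}\tag{2}
$$

and returns $\epsilon_{2k}^{(0)}$. The cost is $O(dk^2)$. Translating all inputs by one vector translates the output by the same vector.

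Suppose that $\sum_{i=0}^k\chi_ix_{i+j}=s$ for all $j$, with real weights that sum to one. McLeod [12] proved that VEA then returns $s$, provided no division by zero occurs. Trajectories of bilinear games satisfy such a relation exactly. Trajectories of nonlinear games satisfy it only approximately, and the divisions in (2) may amplify the discrepancy.

## 3 Proposed Method

### 3.1 Dithered VEA

Fix $\beta>0$ and draw independent vectors $\xi_0,\dots,\xi_{2k}\sim\mathcal N(0,\beta^2I/d)$. Let

$$
V_{k,\beta}(x_0,\dots,x_{2k})
$$

be the output of (2) on the inputs $x_j+\xi_j$. The next theorem is a quantitative version of McLeod's theorem.

**Theorem 3.1.** *Let $k\ge1$ and $x_0,\dots,x_{2k},s\in\mathbb R^d$. Suppose that real numbers $\chi_0,\dots,\chi_k$ satisfy*

$$
\sum_i\chi_i=1,\qquad \sum_i|\chi_i|\le\Gamma,\qquad
\Big\|\sum_i\chi_ix_{i+j}-s\Big\|\le\delta\quad(0\le j\le k).\tag{3}
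$$

*Then dithered VEA almost surely meets no division by zero. With $C_k=400k^3\,30^k$, for every $\tau>0$,*

$$
\Pr\left[\|V_{k,\beta}-s\|\ge\tau\,C_k\frac{(\delta+\Gamma\beta)^2}{\beta}\right]\le\tau^{-d}.
$$

The algorithm does not need the weights $\chi_i$. For $\beta=\delta/\Gamma$ and $d\ge2$, the expected error is at most $8C_k\Gamma\delta$. This is linear in $\delta$, however close the iterates are to being linearly dependent.

### 3.2 The read-out

Let

$$
K_{n,p}=\binom{n+p-1}{n}-1
$$

be the number of monomials in $n$ variables with degree between $1$ and $p-1$. We will see that $k\ge K_{n,p}$ suffices to cancel all error terms of degree below $p$.

**Algorithm 1** (read-out at time $t\ge2n+2$)

1. Input the trajectory $x_0,\dots,x_t$ and an integer $n$.
2. Set $k=\lfloor t/(2n+2)\rfloor$ and $t_0=t-2k$.
3. Let $p$ be the largest integer with $K_{n,p}\le k$.
4. Set $\beta=\|x_{t_0+1}-x_{t_0}\|^p$. If $\beta=0$, return $\hat x_t=x_{t_0}$.
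5. Return $\hat x_t=V_{k,\beta}(x_{t_0},\dots,x_t)$.

The integer $n$ is the codimension of the set of equilibria. Any upper bound, such as $d$, may be used instead, and it then replaces $n$ in the rate. No spectral information is needed.

## 4 Theoretical analysis

We begin with the scalar example of [1], then treat general games, and finally show that the rate is optimal. Arithmetic is exact throughout.

### 4.1 Uni-dimensional game

Let $\theta,\phi\in\mathbb R$, and let $\mathcal L$ be analytic near the origin with

$$
\mathcal L(\theta,\phi)=\mathcal L(0,0)+\theta\phi+O(\|x\|^3).\tag{4}
$$

This class contains $\theta\cdot\phi$ and the Dirac-GAN objective $-2\log(1+e^{-\theta\phi})$ [13].

**Theorem 4.1.** *Let $0<\eta<1$ and start (1) close enough to the origin. Almost surely, Algorithm 1 with $n=2$ satisfies*

$$
\|\hat x_t\|^2\le(1-\eta^2)^{\left(\frac{2}{3\sqrt3}-o(1)\right)t^{3/2}}.
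$$

For comparison, the rates on $\theta\cdot\phi$ are $(1-\eta^2+\eta^4)^t$ in [2] and $(1-\eta^2)^t$ in [1]. Theorem 4.4 below shows that the power $3/2$ is optimal over the class (4).

### 4.2 Bilinear and nonlinear games

**Assumption 1.** The map $G$ is real analytic near $x^*$. It fixes every point of an analytic manifold $\mathcal M\ni x^*$ of codimension $n\ge1$. The Jacobian $G'(x^*)$ has $n$ eigenvalues, counted with multiplicity, of modulus at most $\rho$, where $0<\rho<1$.

An isolated equilibrium is the case $n=d$. Let $\sigma_{\min}$ and $\sigma_{\max}$ denote the smallest and largest nonzero singular values of a matrix $A$.

**Proposition 4.1.** *Let $\mathcal L$ be analytic near an equilibrium $x^*$, and let its Hessian there equal that of $\theta^\top A\phi$, with $A\ne0$. Suppose that the nearby equilibria form an analytic manifold of codimension $n=2\operatorname{rank}A$. If $0<\eta<1/\sigma_{\max}$, then (1) satisfies Assumption 1 with $\rho^2=1-\eta^2\sigma_{\min}^2$.*

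The manifold condition holds for every bilinear game that has a solution. It also holds whenever $A$ is square and invertible.

Assumption 1 is not limited to this case. Let $J$ be the Jacobian of $(\nabla_\theta\mathcal L,-\nabla_\phi\mathcal L)$ at $x^*$. Since $G'(x^*)=I-\eta J+O(\eta^2)$, the assumption holds for analytic $\mathcal L$ and small $\eta$ if all eigenvalues of $J$ have positive real part.

Write $N_t=\operatorname{dist}(x_t,\mathcal M)$. We first bound the error from one window.

**Theorem 4.2.** *Under Assumption 1 there are a neighborhood $U$ of $x^*$ and a constant $C$ with the following property. Every trajectory with $x_0\in U\setminus\mathcal M$ converges to some $x_\infty\in\mathcal M$. For all integers $p\ge1$ and $k\ge\max(1,K_{n,p})$, the choice $\beta=\|x_1-x_0\|^p$ gives*

$$
\Pr\Big[\|V_{k,\beta}(x_0,\dots,x_{2k})-x_\infty\|\ge\tau\,C^kN_0^{\,p}\Big]\le\tau^{-d}\qquad(\tau>0).\tag{5}
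$$

*In particular, the expected error is at most $2C^kN_0^p$.*

Neither $U$ nor $C$ depends on $p$ or $k$. We may therefore let the window grow with time, which gives the main result.

**Theorem 4.3.** *Suppose that $x_t\to x^*$ and that Assumption 1 holds at $x^*$. Then Algorithm 1 satisfies*

$$
\mathbb E\|\hat x_t-x^*\|\le\rho^{(a_n-o(1))\,t^{1+1/n}},\qquad
a_n=\frac{n}{n+1}\left(\frac{n!}{2n+2}\right)^{1/n}.
$$

*The same bound holds almost surely for $\|\hat x_t-x^*\|$.*

In the setting of Proposition 4.1, take $\eta=1/(2\sigma_{\max})$ and $\kappa=\sigma_{\max}^2/\sigma_{\min}^2$. Almost surely,

$$
\|\hat x_t-x^*\|^2\le\Big(1-\frac1{4\kappa}\Big)^{(a_n-o(1))\,t^{1+1/n}}.
$$

The bound in [1, Thm 4.4] has the same base and exponent $t$, and it requires an exactly bilinear game. On such games, exact extrapolation with a large window was already available from [12]. That argument does not apply once higher-order terms are present, whereas Theorem 4.3 allows arbitrary analytic ones.

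For a fixed window, we can also drop analyticity and stability, and we can restart.

**Proposition 4.2.** *Fix $p\ge2$.*

*(a) Let $G$ be $C^p$ near a fixed point $x^*$. Suppose that the eigenvalues $\lambda_1,\dots,\lambda_d$ of $G'(x^*)$ satisfy $\lambda^\alpha\ne1$ for all multi-indices with $1\le|\alpha|<p$. For each fixed $k\ge K_{d,p}$, (5) holds with $\mathcal M=\{x^*\}$ and with $x^*$ in place of $x_\infty$. Here $U$ and $C$ may depend on $k$.*

*(b) In the setting of (a) or of Theorem 4.2, fix an admissible $k$ and $q\in(1,p)$. Restart from the output after every window, using fresh dither. From a start close enough to $x^*$, the following holds with probability $1-O(N_0^{(p-q)d})$: the restart points converge to a point of $\mathcal M$, and their distances to $\mathcal M$ satisfy $N^{(i+1)}\le(N^{(i)})^q$ for all $i$.*

Part (a) covers simultaneous gradient descent-ascent even when it diverges. If $J$ is invertible, each $\lambda^\alpha-1$ is a nonconstant polynomial in $\eta$, so only finitely many step sizes are excluded.

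### 4.3 Lower bound

**Theorem 4.4.** *Let $\mathcal L=\theta^\top A\phi$, where $A$ is $r\times r$ with singular values in $(0,1/\eta)$. Put*

$$
n=2r,\qquad b_n=(n!)^{1/n},\qquad \rho_-^2=1-\eta^2\sigma_{\max}^2 .
$$

*For almost every choice of the singular values and of $x_0$, there are polynomial games $\mathcal L_t$, converging to $\mathcal L$ uniformly on compact subsets of $\mathbb C^n$, with the following property.*

*Take any read-out, possibly randomized, that sees all iterates and gradients from the first $t$ iterations of (1). On at least one of $\mathcal L$ and $\mathcal L_t$, its expected distance to the set of equilibria is at least*

$$
\rho_-^{(6b_n+o(1))\,t^{1+1/n}}.
$$

*If the update map is perturbed instead of the game, the factor $6$ can be dropped.*

The bound of Theorem 4.3 holds uniformly over these perturbed problems, as we check in the proof. Hence the optimal worst-case error of a read-out is $\exp(-\Theta(t^{1+1/n}))$.

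The constants are also close. By clustering the singular values, $\rho_-$ can be made arbitrarily close to $\rho$. The ratio $b_n/a_n=(1+1/n)(2n+2)^{1/n}$ is below $4$ for $n\ge2$ and tends to $1$ as $n\to\infty$.

## 5 Conclusion

A small dither makes VEA a rate-optimal read-out for analytic games, replacing the exponent $t$ by a multiple of $t^{1+1/n}$. The results are local and asymptotic, and we report no experiments. Reaching the stated accuracy requires high precision and, for large $n$, long windows. We analyze VEA as a read-out and make no claim about feeding it back into the lookahead step as in [1]. The lower bound also concerns read-outs only. Methods that choose new query points, such as secant methods or the restarts of Proposition 4.2, can be faster.

## A Appendix

### A.1 Relationship between VEA and block Hankel matrices

We represent vectors by Clifford matrices, following McLeod [12]. Regard $\mathbb R^d$ as a subspace of $\mathbb R^{d+1}$, and define

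$$
\underline v=\sum_{i=1}^{d+1}v_i
\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes
\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(d+1-i)}.
$$

These matrices are real and symmetric, and $\underline u\,\underline v+\underline v\,\underline u=2(u\cdot v)I$. Thus $\underline v$ is $\|v\|$ times an orthogonal matrix, and its inverse represents $v^{-1}$. Matrix norms below are operator norms.

For data $e_0,\dots,e_{2k}$, let $H=(\underline e_{i+j})_{0\le i,j\le k}$. For real $z$, let $\mathbf z$ be the block column with blocks $I,zI,\dots,z^kI$. We write $\mathbf 1$ when $z=1$.

Call the data *generic* if every square block Hankel matrix formed from consecutive terms of $(\underline e_j)$, of its first differences, or of its second differences is invertible. Each of these determinants is a polynomial in the data. It is not the zero polynomial, because the data can be chosen to make the matrix block antidiagonal with invertible blocks. So almost all data are generic, both in $\mathbb R^d$ and in $\mathbb R^{d+1}$.

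The first lemma is a form of the known noncommutative Shanks formula; see [14]. We include a proof.

**Lemma A.1.** *On generic data, (2) meets no division by zero. Its output is nonzero, and the inverse $w$ of the output satisfies $\underline w=\mathbf 1^\top H^{-1}\mathbf 1$.*

*Proof.* For a matrix polynomial $P=\sum_jP_jz^j$, put $\langle P\rangle=\sum_j\underline e_jP_j$. Whenever the indices lie within the data, define polynomials $P_h^a$ and $Q_h^a$ of degree at most $h$ by

$$
P_h^a(1)=I,\qquad \langle z^{a+i}(z-1)P_h^a\rangle=0\quad(0\le i<h),
$$

$$
\langle z^{a+i}(z-1)Q_h^a\rangle=I\quad(0\le i\le h).
$$

The system for $Q_h^a$ is a Hankel system in the first differences. After writing $P_h^a=I+(z-1)R$, the system for $R$ is a Hankel system in the second differences. Both are uniquely solvable.

Set $Q_{-1}^a=0$ and $Y_h^a=Q_h^a(1)$. Let $X_h^a$ be the common value of $\langle z^{a+i}P_h^a\rangle$ for $0\le i\le h$.

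With $D=X_h^{a+1}-X_h^a$, uniqueness gives

$$
zP_h^{a+1}-P_h^a=(z-1)Q_h^aD,\qquad
P_h^{a+1}-P_h^a=(z-1)Q_{h-1}^{a+1}D.
$$

Subtract, divide by $z-1$, and set $z=1$. This yields $(Y_h^a-Y_{h-1}^{a+1})D=I$.

With $D'=Y_h^{a+1}-Y_h^a$, uniqueness likewise gives

$$
zQ_h^{a+1}-Q_h^a=P_{h+1}^aD',\qquad
Q_h^{a+1}-Q_h^a=P_h^{a+1}D'.
$$

Subtract, multiply by $z^{a+1}$, and apply $\langle\cdot\rangle$. This yields $(X_{h+1}^a-X_h^{a+1})D'=I$.

So $D$ and $D'$ are invertible, and the two identities are the odd and even steps of (2). Since $X_0^a=\underline e_a$ and $Y_{-1}^a=0$, induction shows that $X_h^a$ represents $\epsilon_{2h}^{(a)}$ and $Y_h^a$ represents $\epsilon_{2h+1}^{(a)}$.

Finally, the coefficient column $\mathbf P$ of $P_k^0$ satisfies $H\mathbf P=\mathbf 1X_k^0$ and $\mathbf 1^\top\mathbf P=I$. Hence $\mathbf 1^\top H^{-1}\mathbf 1\,X_k^0=I$. □

Define the matrix polynomial $W(z)=\mathbf z^\top H^{-1}\mathbf 1$.

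**Lemma A.2.** *Fix $z\in\mathbb R$. Let $e$ and $e'$ be generic data in $\mathbb R^d$ with $e'_j=e_j+z^jv$ for some $v\in\mathbb R^d$. Then the associated quantities satisfy*

$$
\|w'-w\|=\|W(z)\|\,\|W'(z)\|\,\|v\|,
$$

*where primes refer to the data $e'$.*

*Proof.* We first show that $W=W(z)$ is a multiple of an orthogonal matrix. By Lemma A.1 and continuity, $\mathbf 1^\top H^{-1}\mathbf 1$ represents a vector for all data in $\mathbb R^{d+1}$ with $H$ invertible.

Let $u$ be a unit vector orthogonal to $\mathbb R^d$. Moving the data in the direction $(z^ju)_j$ moves $H$ in the direction $\mathbf z\,\underline u\,\mathbf z^\top$. Differentiating in this direction shows that $W^\top\underline uW=\underline y$ for some $y\in\mathbb R^{d+1}$.

The matrix $\underline u$ anticommutes with every block of $H$. It therefore anticommutes with every block of $H^{-1}$, and with $W$ and $W^\top$. Thus $\underline y\,\underline u=\underline u\,\underline y=-W^\top W$. The Clifford relation now gives $W^\top W=-(y\cdot u)I$. The same argument applies to $W'$.

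Since $H'=H+\mathbf z\,\underline v\,\mathbf z^\top$, the resolvent identity gives

$$
\underline w'-\underline w=-W^\top\underline v\,W'.
$$

All three factors are multiples of orthogonal matrices, so their norms multiply. □

### A.2 Theoretical analysis

#### A.2.1 Proof of Theorem 3.1

Put $e_j=x_j+\xi_j-s$. These data are almost surely generic. By translation and Lemma A.1, $\|V_{k,\beta}-s\|=1/\|w\|$. Write

$$
\Lambda=(\delta+\Gamma\beta)^2/\beta,\qquad \|\xi\|^2=\sum_j\|\xi_j\|^2.
$$

We show that $W$ is large at one of $k+1$ fixed nodes. By Lemma A.2, $w$ is then sensitive to the dither, so it is unlikely to be near zero.

*Step 1: a node at which $W$ is large.* Let $W_0,\dots,W_k$ be the coefficients of $W(z)$, which are the blocks of $H^{-1}\mathbf 1$. For each $i$ we have $\sum_j\underline e_{i+j}W_j=I$. Multiplying by $\chi_i$ and summing gives

$$
I=\sum_j\Big(\sum_i\chi_i\underline e_{i+j}\Big)W_j.
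$$

By (3), it follows that $1\le(\delta+\Gamma\|\xi\|)\sum_j\|W_j\|$.

Interpolate $W$ at the nodes $z_i=-1+2i/k$, $0\le i\le k$. The absolute values of the coefficients of the $i$th Lagrange polynomial sum to at most $k^k/(i!\,(k-i)!)$. These bounds add up to $(2k)^k/k!\le(2\mathrm e)^k$. Hence some node $z$ satisfies

$$
\|W(z)\|^{-1}\le(2\mathrm e)^k(\delta+\Gamma\|\xi\|).\tag{6}
$$

*Step 2: conditioning.* Fix a node $z$ and $R>0$. Let $\mathcal B$ be the event that the data are generic, that (6) holds at $z$, and that $\|w\|\le1/R$.

Put $c^2=\sum_{j=0}^{2k}z^{2j}\in[1,2k+1]$. Decompose the dither orthogonally as

$$
\xi_j=\xi_j^\perp+z^j\frac{\beta}{c\sqrt d}\,g,
$$

where $g\sim\mathcal N(0,I_d)$ is independent of $\xi^\perp$. Put $Z=\|\xi^\perp\|^2/\beta^2$, and condition on $\xi^\perp$.

For an integer $b\ge1$, let $\mathcal B_b$ be the set of $g$ for which $\mathcal B$ occurs and $b-1\le\|g\|^2/d<b$. On this set, $\|\xi\|^2\le\beta^2b(Z+1)$. So (6) gives

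$$
\|W(z)\|^{-2}\le(2\mathrm e)^{2k}\beta\Lambda\,b(Z+1).
$$

Any two points of $\mathcal B_b$ have values of $w$ within $2/R$ of each other. By Lemma A.2, the diameter of $\mathcal B_b$ is at most $b\sqrt d\,L$, where

$$
L=2c\,(2\mathrm e)^{2k}\Lambda(Z+1)/R.
$$

*Step 3: the probability.* On $\mathcal B_b$, the density of $g$ is at most $(2\pi)^{-d/2}\mathrm e^{-(b-1)d/2}$. The unit ball has volume at most $(2\pi\mathrm e/d)^{d/2}$. Therefore

$$
\Pr[\mathcal B\mid\xi^\perp]\le\sum_{b\ge1}\big(b\,\mathrm e^{1-b/2}L\big)^d
\le\Big(L\sum_{b\ge1}b\,\mathrm e^{1-b/2}\Big)^d\le(11L)^d.
$$

The variable $dZ$ is chi-squared with $2kd$ degrees of freedom, so

$$
\mathbb EZ^d=\prod_{i=0}^{d-1}(2k+2i/d)\le(2k+2)^d.
$$

Minkowski's inequality gives $\mathbb E(Z+1)^d\le(2k+3)^d$. A union bound over the nodes now yields

$$
\Pr\big[\|V_{k,\beta}-s\|\ge R\big]
\le(k+1)\left(\frac{22\sqrt{2k+1}\,(2k+3)(2\mathrm e)^{2k}\Lambda}{R}\right)^d
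\le\left(\frac{C_k\Lambda}{R}\right)^d.
$$

Take $R=\tau C_k\Lambda$. □

#### A.2.2 Proof of Proposition 4.1

The Jacobian of (1) at an equilibrium depends only on the Hessian there. In a singular basis of $A$, it is the identity on the null directions. For each nonzero singular value, write $\eta\sigma_i=\sin\vartheta_i$ with $0<\vartheta_i<\pi/2$. The corresponding block is

$$
\begin{pmatrix}\cos^2\vartheta_i&-\sin\vartheta_i\\ \sin\vartheta_i\cos^2\vartheta_i&\cos^2\vartheta_i\end{pmatrix},
\qquad\text{with eigenvalues }\ \cos\vartheta_i\;\mathrm e^{\pm\mathrm i\vartheta_i}.\tag{7}
$$

These $n$ eigenvalues have squared modulus $1-\eta^2\sigma_i^2\le1-\eta^2\sigma_{\min}^2$. □

#### A.2.3 Proof of Theorem 4.2

*Step 1: coordinates.* Fix $\bar\rho\in(\rho,1)$. Choose real analytic coordinates $(\mu,\nu)\in\mathbb R^{d-n}\times\mathbb R^n$, centered at $x^*$, in which $\mathcal M=\{\nu=0\}$. Extend all maps holomorphically. Then

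$$
G(\mu,\nu)=(\mu+h(\mu,\nu),\,g(\mu,\nu)),\qquad h(\mu,0)=0,\quad g(\mu,0)=0.
$$

The matrix $\partial_\nu g(0,0)$ has spectral radius at most $\rho$. For a suitable norm $|\cdot|$ on $\mathbb C^n$, we therefore have $|g(\mu,\nu)|\le\bar\rho|\nu|$ and $\|h(\mu,\nu)\|=O(|\nu|)$ near the origin.

On a smaller complex neighborhood, the iterates thus converge uniformly to $(\mu_\infty(\mu,\nu),0)$. The function $\mu_\infty$ is holomorphic, real at real points, and invariant under $G$. It also satisfies $\mu_\infty(\mu,0)=\mu$, so $(\mu_\infty,\nu)$ is again a coordinate system.

Renaming the first coordinate, we obtain a holomorphic chart $\Phi$ on $\{\|\mu\|<r_0,\ |\nu|<r_0\}$ with

$$
G(\Phi(\mu,\nu))=\Phi(\mu,g_\mu(\nu)),\qquad |g_\mu(\nu)|\le\bar\rho|\nu|.
$$

For small $r_0$, this chart is bi-Lipschitz and its image has finite diameter $M$. Let $U$ be the image of the real points of a sufficiently small concentric product of balls. Then $G(U)\subset U$.

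A trajectory from $x_0=\Phi(\mu,\nu_0)\in U$ has the form $x_j=\Phi(\mu,\nu_j)$ and converges to $x_\infty=\Phi(\mu,0)$. Since $(1-\bar\rho)|\nu|\le|g_\mu(\nu)-\nu|\le2|\nu|$, there is $C_1\ge1$ such that, throughout $U$,

$$
|\nu_0|/r_0\ \text{ and }\ \|x_1-x_0\|\ \text{ both lie in }[N_0/C_1,\ C_1N_0].\tag{8}
$$

In particular, $N_t=O(\bar\rho^{\,t})$.

*Step 2: weights.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of the real matrix $g_\mu'(0)$. They have modulus at most $\bar\rho$. Define

$$
\chi(z)=\sum_i\chi_iz^i=\prod_{1\le|\alpha|<p}\frac{z-\lambda^\alpha}{1-\lambda^\alpha}.\tag{9}
$$

This polynomial is real, has degree $K_{n,p}\le k$, and satisfies $\chi(1)=1$. Moreover,

$$
\sum_i|\chi_i|\le\Gamma:=\prod_{|\alpha|\ge1}\frac{1+\bar\rho^{|\alpha|}}{1-\bar\rho^{|\alpha|}}<\infty,
$$

and $\Gamma$ does not depend on $p$.

*Step 3: the defect.* Consider power series in $\nu$ without constant term, modulo terms of degree at least $p$. Composition with $g_\mu$ is a linear operator on this space. It is block triangular with respect to degree, and its diagonal blocks are symmetric powers of $g_\mu'(0)^\top$. Its eigenvalues are therefore the $\lambda^\alpha$ with $1\le|\alpha|<p$. By the Cayley–Hamilton theorem, $\chi$ annihilates it. Consequently

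$$
f(\nu)=\sum_i\chi_i\big(\Phi(\mu,g_\mu^{\circ i}(\nu))-x_\infty\big)
$$

vanishes to order at least $p$ at $\nu=0$.

The function $f$ is holomorphic and bounded by $\Gamma M$ on $|\nu|<r_0$. The Schwarz lemma, applied on complex lines, gives $\|f(\nu)\|\le\Gamma M(|\nu|/r_0)^p$. Since $\sum_i\chi_ix_{i+j}-x_\infty=f(\nu_j)$ and $|\nu_j|\le|\nu_0|$, condition (3) holds with

$$
s=x_\infty,\qquad\delta=\Gamma M(C_1N_0)^p.
$$

*Step 4: conclusion.* By (8), $(N_0/C_1)^p\le\beta\le(C_1N_0)^p$. Hence

$$
(\delta+\Gamma\beta)^2/\beta\le\Gamma^2(M+1)^2C_1^{3p}N_0^p.
$$

Also $p\le K_{n,p}+1\le2k$. Theorem 3.1 therefore gives (5), with $C$ depending only on $\Gamma$, $M$ and $C_1$. The bound on the expectation follows from $\int_0^\infty\min(1,\tau^{-d})\,d\tau\le2$. □

#### A.2.4 Proofs of Theorems 4.3 and 4.1

Fix $\bar\rho\in(\rho,1)$, and take $U$ and $C$ from the preceding proof. For large $t$ we have $x_{t_0}\in U$ and $N_{t_0}=O(\bar\rho^{\,t_0})$. If $x_{t_0}\in\mathcal M$, the output equals $x^*$. Otherwise Theorem 4.2 applies to the window starting at $t_0$.

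The parameters of Algorithm 1 satisfy

$$
t_0\sim\frac{nt}{n+1},\qquad p\sim\left(\frac{n!\,t}{2n+2}\right)^{1/n},\qquad t_0p\sim a_nt^{1+1/n}.
$$

It follows that

$$
C^kN_{t_0}^p\le\mathrm e^{O(t)}\bar\rho^{\,t_0p}=\bar\rho^{\,(a_n-o(1))t^{1+1/n}}.
$$

This bounds the expected error up to a factor $2$. For the almost sure bound, take $\tau=t$ in (5) and apply the Borel–Cantelli lemma, using $d\ge2$. Letting $\bar\rho$ decrease to $\rho$ along a sequence proves Theorem 4.3.

Theorem 4.1 is the case $A=1$ of Proposition 4.1. There $n=2$, $\rho^2=1-\eta^2$ and $a_2=2/(3\sqrt3)$. □

#### A.2.5 Proof of Proposition 4.2

(a) The hypothesis on the eigenvalues makes (9) well defined, with $n=d$. The Cayley–Hamilton argument of Sec A.2.3 uses only Taylor polynomials of degree below $p$. Taylor's theorem therefore gives

$$
\sum_i\chi_iG^{\circ i}(x)-x^*=O(\|x-x^*\|^p).
$$

On a fixed window, $\|x_j-x^*\|=O(N_0)$, so (3) holds with $\delta=O(N_0^p)$. Since $1$ is not an eigenvalue of $G'(x^*)$, we have $\beta=\Theta(N_0^p)$. Now apply Theorem 3.1.

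(b) Consider a window that starts at distance $N>0$ from $\mathcal M$; if $N=0$, the process stops. By (5), its output lies within $N^q$ of $x_\infty$, except with conditional probability at most $(C^kN^{p-q})^d$. In that case the restart point moves by $O(N)$.

As long as no window fails, $N^{(i)}\le N_0^{q^i}$. The total movement is then $O(N_0)$, so the restart points stay in $U$ and converge to a point of $\mathcal M$. The failure probabilities sum to $O(N_0^{(p-q)d})$. □

#### A.2.6 Proof of Theorem 4.4

On $\mathcal L$, the update is a linear map $T$. Its eigenvalues $\lambda_1,\dots,\lambda_n$ are given by (7), and their moduli lie in $[\rho_-,1)$.

*Step 1: separation of the products $\lambda^\alpha$.* For almost every $\vartheta\in(0,\pi/2)^r$ there is $c>0$ such that, for all nonzero $m\in\mathbb Z^r$,

$$
|m\cdot\log\cos\vartheta|\ge c\|m\|^{-r-1},\qquad
\operatorname{dist}(m\cdot\vartheta,2\pi\mathbb Z)\ge c\|m\|^{-r-1}.
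$$

Indeed, on a compact set of angles, the set where either inequality fails for a given $m$ has measure $O(c\|m\|^{-r-1})$. For the first inequality this uses that $\vartheta\mapsto\log\cos\vartheta$, taken coordinatewise, is a diffeomorphism. The sum over $m$ is $O(c)$, and $c$ can be taken arbitrarily small.

Let $\alpha\ne\alpha'$ be multi-indices of degree at most $p$. Then

$$
\lambda^{\alpha-\alpha'}=\exp(m\cdot\log\cos\vartheta+\mathrm i\,m'\cdot\vartheta),
$$

where $m,m'\in\mathbb Z^r$ have norm at most $2p$ and are not both zero. Use the first inequality if $m\ne0$ and the second otherwise. This gives

$$
|\lambda^\alpha-\lambda^{\alpha'}|\ge c'\rho_-^{\,p}\,p^{-r-1}.\tag{10}
$$

*Step 2: a polynomial that vanishes on the trajectory.* Choose complex linear coordinates $y_1,\dots,y_n$ with $y_i(Tx)=\lambda_iy_i(x)$. For almost every $x_0$, they can be scaled so that $y_i(x_0)=1$ for all $i$.

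Let $p$ be the least integer with $\binom{n+p}{n}\ge t+2$, so that $p\sim b_nt^{1/n}$. Choose a set $S$ of $t+2$ multi-indices of degree at most $p$, including $0$. Put $\Pi(z)=\prod_{\alpha\in S}(z-\lambda^\alpha)$, and define a real polynomial on $\mathbb R^n$ by

$$
f(x)=\operatorname{Re}\sum_{\alpha\in S}\frac{\Pi'(1)}{\Pi'(\lambda^\alpha)}\,y(x)^\alpha .
$$

Then $f(0)=1$. For $0\le j\le t$, the sum $\sum_{\alpha\in S}(\lambda^\alpha)^j/\Pi'(\lambda^\alpha)$ is a divided difference of $z^j$ of order $t+1$, so it is zero. Hence $f(x_j)=0$ for $0\le j\le t$.

We have $|\Pi'(1)|\le2^{t+1}$. By (10), the extension of $f$ to the complex ball of radius $t$ is bounded by

$$
F_t=(t+2)\,2^{t+1}(C_2t)^p\big(c'\rho_-^{\,p}p^{-r-1}\big)^{-(t+1)}
=\rho_-^{-(b_n+o(1))t^{1+1/n}},
$$

where $C_2\ge1$ depends only on the coordinates $y_i$.

*Step 3: the perturbed game.* In iteration $j$, the scheme (1) queries gradients at $x_j$ and at

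$$
B_1x_j=(\theta_{j+\frac12},\phi_{j+\frac12}),\qquad B_2x_j=(\theta_{j+1},\phi_{j+\frac12}).
$$

The linear maps $B_1$ and $B_2$ are invertible, since their blocks in a singular basis have determinants $1+\eta^2\sigma_i^2$ and $1$. Fix a unit vector $v$ and set

$$
\mathcal L_t(x)=\mathcal L(x)+\frac{v\cdot x}{tF_t^6}\,\big[f(x)\,f(B_1^{-1}x)\,f(B_2^{-1}x)\big]^2.
$$

The added term tends to zero uniformly on compact subsets of $\mathbb C^n$. Its gradient vanishes at every point queried in the first $t$ iterations. By induction, the two games produce the same iterates and gradients, so the read-out $\hat x$ has the same distribution on both.

On the other hand, $\|\nabla\mathcal L_t(0)\|=1/(tF_t^6)$. By Cauchy's estimates, the Hessians of $\mathcal L_t$ are uniformly bounded on the unit ball. So the equilibrium set $\mathcal M_t$ of $\mathcal L_t$ has distance at least $c''/(tF_t^6)$ from the origin, which is the only equilibrium of $\mathcal L$. Thus

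$$
\mathbb E\|\hat x\|+\mathbb E\operatorname{dist}(\hat x,\mathcal M_t)\ge\frac{c''}{tF_t^6},
$$

which proves the bound for games. For update maps, apply the same argument to the fixed points of $G_t(x)=Tx+vf(x)/(tF_t)$.

*Uniformity of the upper bound.* In both constructions, the update maps converge to $T$ uniformly on compact complex sets. Fix $\bar\rho\in(\rho,1)$ and a norm in which $T$ contracts by a factor below $\bar\rho$. For large $t$, the perturbed map contracts by $\bar\rho$ on any fixed ball and has a fixed point $x_t^*\to0$. The proof in Sec A.2.3 then applies with the chart $\Phi(\nu)=x_t^*+\nu$ on a fixed ball large enough to contain $x_0$. The constants $\Gamma$, $M$ and $C_1$ do not depend on $t$, so the bound on the expected error in Theorem 4.3 holds uniformly over these problems. □

### A.3 Related Work

For bilinear games, the optimal dimension-free linear rate is attained by momentum methods [15], and Anderson mixing has been analyzed through its equivalence with GMRES [16]. Our rate depends on $n$, so it is consistent with the dimension-free lower bounds. For nonlinear problems, Chupin et al. [17] obtain superlinear convergence of adaptive Anderson–Pulay methods without assuming bounded coefficients. Those methods evaluate the map at new, extrapolated points, so they are not read-outs.

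The closest results on the epsilon algorithm are of two kinds. Kondo and Nakamura [19] obtain order $k+1$ from the $k$th Shanks transform for one scalar equation. Theorem 4.2 is a randomized counterpart for systems, with explicit control of the growth of the constant. The column theorems of Wynn and Sidi [20], and of Graves-Morris and Saff [11] for vectors, give linear rates for a fixed sequence. They require a column matched to the modes present in that sequence, and they do not provide the uniform bounds that a growing window needs.

Several ideas in our proofs come from elsewhere. The Clifford representation is due to McLeod [12], and the algebra behind Lemma A.1 is developed in [14]. Balancing the size of extrapolation weights against a perturbation is central to regularized nonlinear acceleration [18]. Conditioning on all but one Gaussian direction is standard in smoothed analysis [21]. The operator in Sec A.2.3 is the Carleman linearization, and (9) is Richardson extrapolation for its eigenvalues. Perturbing a problem by a polynomial that vanishes at all queried points is the classical approach to lower bounds in root finding [22].
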